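# A Short Proof of the Aggregation Rate for Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gruber, Holzleitner, Hochreiter and Zellinger (2026) bound the Bregman error of an aggregate of kernel density ratio estimators by $Cn^{-(2r\alpha+\alpha)/(2r\alpha+\alpha+1)}$. We give a short proof that compares every estimator directly with the target. It uses one elementary convexity lemma and three applications of Bernstein inequalities. It covers the same losses, needs one assumption fewer, and improves the constant, the confidence level and the sample size requirement.

The printed statement needs two corrections, both implicit in its original proof. The weights must be the projection weights, and the grid must reach the balancing parameter. We show by example that neither correction can be omitted. Since the projection involves the unknown target, we also obtain the rate for weights computed from held-out data.

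## 1 Introduction

Suppose that we observe $M$ points from a density $p$ and $N$ points from a density $q$, and put $n=M+N$. Density ratio estimation (DRE) asks for an approximation of $\beta=p/q$. Kernel methods for this task have a regularization parameter whose best value depends on the unknown smoothness of $\beta$. Gruber et al. (2026) therefore fit one model for each value on a grid and combine the models linearly. Their main result (Theorem 1, with constants in Theorem 2) says that the combination converges at the rate of the best parameter.

Their proof imports a risk bound of Marteau-Ferey et al. (2019), which passes through the minimizer of the regularized population risk. It then uses a balancing argument over the whole grid and compares empirical with expected Hessians at a fitted model. We avoid these steps by applying concentration only at the target.

The contributions of this note are:

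- A proof of the aggregation rate that imports no risk bound (Theorem 1 and Appendix A).
- Two examples showing why the printed statement must be corrected (Appendix B).
- The same rate for computable weights (Proposition 1 and Appendix C).

The proof in Appendix A does not depend on the other two appendices.

## 2 Background

Let $\rho$ be the law of $z=(x,y)$, where $y$ is uniform on $\{-1,1\}$ and $x$ has density $p$ if $y=1$ and density $q$ otherwise. As in Gruber et al. (2026), the labeled sample $\mathbf z=(z_i)_{i=1}^n$ is i.i.d. from $\rho$. For losses $\ell_y:\mathbb R\to\mathbb R$, write $\ell_z(f)=\ell_y(f(x))$ and $\mathcal R(f)=\mathbb E\,\ell_z(f)$. The problem is well specified: $\mathcal R$ is minimized over all measurable functions by an element $f_*$ of a separable reproducing kernel Hilbert space $\mathcal H$.

Suppose that $f_*(x)=\psi(\rho(y=1\mid x))$ for an invertible link $\psi$, and that $G(u)=u\ell_1(\psi(u))+(1-u)\ell_{-1}(\psi(u))$ is twice differentiable. Set
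$$F(t)=-(1+t)\,G\Big(\frac t{1+t}\Big),\qquad g=\frac{\psi^{-1}}{1-\psi^{-1}}.$$
A classifier $f$ gives the ratio estimate $g(f)$. Its error is measured by the Bregman divergence $B_F(\beta,b)=\mathbb E_q[F(\beta)-F(b)-F'(b)(\beta-b)]$. By Menon & Ong (2016, Proposition 3),
$$\mathcal E(f):=B_F(\beta,g(f))-B_F(\beta,g(f_*))=2\big(\mathcal R(f)-\mathcal R(f_*)\big).\tag{1}$$

**Example 1.** The framework includes KuLSIF, with $\ell_1(t)=-t$ and $\ell_{-1}(t)=t^2/2$. It also includes the losses $e^{-yt}$, $(y-t)^2$ and $\log(1+e^{-yt})$.

## 3 Related Work

The closest work is Gruber et al. (2026), which builds on the DRE bounds of Zellinger et al. (2023). Both rely on Marteau-Ferey et al. (2019, Theorem 38). From the last paper we take the source and capacity conditions, the short bias estimate, and the use of Bernstein inequalities for normalized gradients and Hessians.

The idea of locating an empirical minimizer through the Newton decrement at the true parameter is due to Bach (2010), who treats logistic regression with fixed design. Ostrovskii & Bach (2021) develop it for random design in finite dimension. Our Lemma 1 is a version of Bach's Proposition 2. We prove it with an integrated Hessian bound familiar from logistic bandits (Faury et al., 2020). Our observation is that this lemma, applied in the empirical norm, gives everything the aggregation step needs.

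Aggregation of regularized solutions by projection appears in Kindermann et al. (2018) and Dinu et al. (2023), among others. Fitting the weights on held-out data is known as stacking (Wolpert, 1992), and its cost of order $K/n$ for $K$ models is classical in regression (Tsybakov, 2003).

## 4 Problem

**Notation** The norm and inner product of $\mathcal H$ carry no subscript. For a positive operator $A$, put $\|u\|_A^2=\langle u,Au\rangle$. Define
$$J_\lambda(f)=\frac1n\sum_{i=1}^n\ell_{z_i}(f)+\frac\lambda2\|f\|^2,\qquad \widehat f^\lambda=\arg\min_{f\in\mathcal H}J_\lambda(f).$$
Let $\widehat{\mathbf H}_\lambda(f)=\nabla^2J_\lambda(f)$, $\mathbf H(f)=\mathbb E\nabla^2\ell_z(f)$ and $\mathbf H_\lambda(f)=\mathbf H(f)+\lambda I$. **A Hessian written without an argument is evaluated at $f_*$.**

**Problem** Fix $\xi>1$ and a grid $\lambda_k=\lambda_0\xi^k$, $0\le k\le K$. We seek an element of
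$$V=\operatorname{span}\{\widehat f^{\lambda_1},\dots,\widehat f^{\lambda_K}\}$$
with small error $\mathcal E$. Our upper bounds remain valid if $\widehat f^{\lambda_0}$ is added to the span.

## 5 Approach

The aggregate analyzed by Gruber et al. (2026) is
$$\widehat f=\arg\min_{f\in V}\|f-f_*\|_A,\qquad A=\widehat{\mathbf H}_{\lambda_0}(\widehat f^{\lambda_0}),\qquad \widehat\beta=g(\widehat f).\tag{2}$$
Their proof uses two properties that their statement does not supply. We make both explicit.

**The weights** Definition (2) is their objective (6), and it is the property of the weights used in their equation (24). Their Algorithm 1 instead replaces $f_*(x_i)$ by the label $y_i$ and omits the term $\lambda_0I$. This is a different estimator, and it can be inconsistent (Appendix B).

**The grid** The proof of their Lemma 2 places the balancing parameter $\lambda^*$ between two grid points. Since $\lambda^*\to0$, the grid must depend on $n$. On a fixed grid, there may be no consistent choice of weights at all (Appendix B).

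## 6 Results

We keep the assumptions of Gruber et al. (2026), apart from their Assumption 6, which we do not need.

**Assumption 1.** The loss has a link as in Section 2.

**Assumption 2** (source condition). $f_*=\mathbf H^rv$ for some $r\in(0,\frac12]$ and $\|v\|\le L$, where $L>0$.

**Assumption 3** (capacity condition). There are $\alpha\ge1$ and $S>0$ with $\mathbb E\|\mathbf H_\lambda^{-1/2}\nabla\ell_z(f_*)\|^2\le S^2\lambda^{-1/\alpha}$ for $\lambda>0$.

We call this constant $S^2$ to match their explicit bounds.

**Assumption 4** (pseudo self-concordance). Each $\ell_y$ is convex and three times differentiable, with $|\ell_y'''|\le\ell_y''$.

**Assumption 5** (bounded kernel). The kernel is continuous and $\sup_x\|k(x,\cdot)\|\le R$.

Since $f_*$ is bounded, $B_1=\sup_z\|\nabla\ell_z(f_*)\|$ and $B_2=\sup_z\operatorname{Tr}\nabla^2\ell_z(f_*)$ are finite, with suprema over the support of $\rho$. Put
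$$\tau=\log\frac2\delta,\qquad \theta=\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1},$$
$$\lambda^*=\Big(\frac{1296S^2}{L^2n}\Big)^{\frac{\theta}{1+2r}},\qquad \bar\lambda=\min\Big\{B_2,\Big(\frac{S^2B_2}{B_1^2}\Big)^{\alpha}\Big\}.$$

**Theorem 1.** *Let Assumptions 1–5 hold and let $0<\delta\le\frac1{13}$. Suppose that $\lambda_1\le\lambda^*\le\min\{\lambda_K,\bar\lambda\}$ and*
$$n\ge12\,\frac{B_2}{\lambda_0}\log\frac{14B_2}{\lambda_0\delta},\tag{3}$$
$$n\ge(72RS\tau)^2\,\lambda_0^{-1-1/\alpha}.\tag{4}$$
*Then, with probability at least $1-3\delta$, the aggregate (2) satisfies*
$$B_F(\beta,\widehat\beta)-B_F(\beta,g(f_*))\le C\,(M+N)^{-\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}},$$
*where $C=1800\,(1+\sqrt\tau/18)^2\,\xi^{1/\alpha}L^2\,(1296S^2/L^2)^\theta$.*

**Remark 1.** We compare this with Theorem 2 of Gruber et al. (2026).

- Their range of $\delta$ has $\delta\le1/13$ and $\tau\le1296$. There our numerical factor is at most $16200$, against $96\cdot16560$. Our failure probability is $3\delta$, against $(9+2K)\delta$.
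- Their sample size condition (26) implies (3). It also contains $n\ge1296S^2L^{-2}\lambda_0^{-1-2r-1/\alpha}$. Together with their restriction $\lambda_0^r\le(2LR\tau)^{-1}$, this implies (4).
- That lower bound on $n$ says precisely that $\lambda^*\le\lambda_0$, so it conflicts with the bracketing used in their proof. Condition (4) removes the conflict. Grids with $\lambda^*\le\lambda_0=O(\lambda^*)$ also give the rate $n^{-\theta}$ for large $n$, by our Theorem 2 with $\lambda=\lambda_1$.

For fixed $\delta$ and every $r\in(0,\frac12]$, the hypotheses of Theorem 1 hold for all large $n$ with
$$\lambda_0=n^{-\alpha/(\alpha+1)}\log n,\qquad \xi=2,\qquad K=\lceil\log_2n\rceil.\tag{5}$$
This grid uses the capacity exponent but not the smoothness. The weights can also be chosen without knowledge of $f_*$.

**Proposition 1.** *Let Assumptions 1–5 hold, fix $0<\delta\le\frac1{13}$, and use the grid (5). Let $\widetilde J_{\lambda_0}$ be the objective formed from a second, independent sample of size $n$, and let $\widetilde f$ minimize it over $V$. There is a constant $C'$, independent of $n$, such that for all large $n$ we have $\mathcal E(\widetilde f)\le C'n^{-\theta}$ with probability at least $1-5\delta$.*

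For the square loss, $\widetilde f$ is obtained by running Step 2 of their Algorithm 1 on held-out data, with $\lambda_0\langle\widehat f^{\lambda_k},\widehat f^{\lambda_j}\rangle$ added to the Gram matrix.

## 7 Conclusion

The aggregation rate follows from one Hessian estimate and two gradient estimates at the target. One gradient estimate controls the model that defines the norm, and the other controls one good model in the span. Nothing needs to be known about the remaining models.

## A Proof of Theorem 1

**Sketch of the proof:**

- A small gradient at a point forces the minimizer to be close to that point, in the Hessian norm and uniformly (Lemma 1).
- At $f_*$, the gradient is small and the empirical Hessian is close to its mean (Lemma 2).
- The projection is at least as close to $f_*$ as any one model in the span (Theorem 2).

We use two standard forms of Bernstein's inequality in a separable Hilbert space.

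**Vectors** (Pinelis, 1994; Smale & Zhou, 2007, Lemma 2). Let $\zeta_i$ be i.i.d. and centered, with $\|\zeta_i\|\le b$ and $\mathbb E\|\zeta_i\|^2\le\sigma^2$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_i\zeta_i\Big\|\le\frac{2b\tau}n+\sqrt{\frac{2\sigma^2\tau}n}.\tag{6}$$

**Operators** (Minsker, 2017, Theorem 3.1 with the prefactor from its equation (3.9), and Section 3.2). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$. Suppose that $\Sigma=\sum_i\mathbb EX_i^2$ has finite trace and $\|\Sigma\|\le\sigma^2$. For $t>0$ with $t^2\ge\sigma^2+Ut/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le\frac{14\operatorname{Tr}\Sigma}{\sigma^2}\exp\Big(-\frac{t^2/2}{\sigma^2+Ut/3}\Big).\tag{7}$$

We begin with three direct consequences of the assumptions. By Assumption 4, $e^s\ell_y''(s)$ is nondecreasing and $e^{-s}\ell_y''(s)$ is nonincreasing. Hence $\ell_y''(s)\le e^{|s-t|}\ell_y''(t)$, and so
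$$\widehat{\mathbf H}_\lambda(f)\preccurlyeq e^{\|f-h\|_\infty}\widehat{\mathbf H}_\lambda(h)\qquad(f,h\in\mathcal H).\tag{8}$$
The same comparison holds for $\mathbf H(\cdot)$. Since $\nabla\mathcal R(f_*)=0$, Taylor's formula and (1) give
$$\mathcal E(f_*+u)=2\int_0^1(1-s)\|u\|^2_{\mathbf H(f_*+su)}\,ds\le e^{\|u\|_\infty}\|u\|^2_{\mathbf H}.\tag{9}$$
Finally, the reproducing property gives
$$\|u\|_\infty\le R\|u\|\le R\lambda^{-1/2}\|u\|_D\qquad\text{whenever }D\succcurlyeq\lambda I.\tag{10}$$

**Lemma 1** (cf. Bach, 2010). *Let $f$ minimize $J_\lambda$ over a closed subspace $W$, let $h\in W$, and put $D=\widehat{\mathbf H}_\lambda(h)$. Suppose that $|\langle\nabla J_\lambda(h),u\rangle|\le\gamma\|u\|_D$ for all $u\in W$, where $0\le2R\gamma\le\sqrt\lambda$. Then $\|f-h\|_D\le2\gamma$ and $\|f-h\|_\infty\le1$.*

*Proof.* Put $u=f-h$ and $t=\|u\|_\infty$. We use $\langle\nabla J_\lambda(f),u\rangle=0$, then (8), then $e^{-t}\le1/(1+t)$:
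$$\gamma\|u\|_D\ge\langle\nabla J_\lambda(f)-\nabla J_\lambda(h),u\rangle=\int_0^1\|u\|^2_{\widehat{\mathbf H}_\lambda(h+su)}ds\ge\|u\|_D^2\int_0^1e^{-st}ds\ge\frac{\|u\|_D^2}{1+t}.$$
By (10), $\|u\|_D\le\gamma+\gamma t\le\gamma+\frac12\|u\|_D$. Thus $\|u\|_D\le2\gamma$, and (10) gives $t\le1$. ∎

Define the sum of the bias and noise levels by
$$\varepsilon(\mu)=L\mu^{1/2+r}+2S\sqrt{\frac{\tau}{n\mu^{1/\alpha}}}.$$

**Lemma 2.** *Let $0<\delta<1$ and $0<\lambda_0\le\bar\lambda$, and assume (3).*

*(a) With probability at least $1-\delta$, we have $\frac12\mathbf H_\mu\preccurlyeq\widehat{\mathbf H}_\mu\preccurlyeq\frac32\mathbf H_\mu$ for all $\mu\ge\lambda_0$.*

*(b) For each fixed $\mu\in[\lambda_0,\bar\lambda]$, with probability at least $1-\delta$, we have $\|\mathbf H_\mu^{-1/2}\nabla J_\mu(f_*)\|\le\varepsilon(\mu)$.*

*Proof.* (a) The operators $Y_i=\mathbf H_{\lambda_0}^{-1/2}\nabla^2\ell_{z_i}(f_*)\mathbf H_{\lambda_0}^{-1/2}$ are positive, have trace at most $U=B_2/\lambda_0\ge1$, and satisfy $\mathbb EY_i\preccurlyeq I$. So $X_i=Y_i-\mathbb EY_i$ has $\|X_i\|\le U$ and $\mathbb EX_i^2\preccurlyeq U\,\mathbb EY_i$. Hence $\|\Sigma\|\le nU$ and $\operatorname{Tr}\Sigma\le nU^2$.

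Apply (7) with $\sigma^2=nU$ and $t=n/2$, which is allowed because $n\ge12U$. By (3), the failure probability is at most $14Ue^{-3n/(28U)}\le\delta$. Outside that event, for every $\mu\ge\lambda_0$,
$$\pm(\widehat{\mathbf H}_\mu-\mathbf H_\mu)\preccurlyeq\tfrac12\mathbf H_{\lambda_0}\preccurlyeq\tfrac12\mathbf H_\mu.$$

(b) We have $\nabla J_\mu(f_*)=\mu f_*+\frac1n\sum_i\nabla\ell_{z_i}(f_*)$. The source condition gives
$$\|\mathbf H_\mu^{-1/2}\mu f_*\|\le L\mu\sup_{s\ge0}\frac{s^r}{(s+\mu)^{1/2}}\le L\mu^{1/2+r}.\tag{11}$$
Apply (6) to the centered vectors $\mathbf H_\mu^{-1/2}\nabla\ell_{z_i}(f_*)$, with $b=B_1/\sqrt\mu$ and $\sigma^2=S^2\mu^{-1/\alpha}$. The condition $\mu\le\bar\lambda$ gives $B_1^2\le B_2\sigma^2$, and (3) gives $n\mu\ge12B_2\tau$. The right side of (6) is therefore at most
$$\big(1/\sqrt3+\sqrt2\big)\,\sigma\sqrt{\tau/n}\le2\sigma\sqrt{\tau/n}.\qquad∎$$

These lemmas give a finite-sample bound for any grid point.

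**Theorem 2.** *Let Assumptions 1–5 and (3) hold, with $0<\delta<1$. Let $\lambda\in\{\lambda_1,\dots,\lambda_K\}$ satisfy $\lambda\le\bar\lambda$ and*
$$4R\max\{\varepsilon(\lambda_0),\varepsilon(\lambda)\}\le\sqrt{\lambda_0}.\tag{12}$$
*Then $\mathcal E(\widehat f)\le1800\,\varepsilon(\lambda)^2$ with probability at least $1-3\delta$.*

*Proof.* Work on the event where Lemma 2(a) holds and Lemma 2(b) holds for both $\mu\in\{\lambda_0,\lambda\}$. For these two values and all $u\in\mathcal H$,
$$|\langle\nabla J_\mu(f_*),u\rangle|\le\varepsilon(\mu)\|u\|_{\mathbf H_\mu}\le\sqrt2\,\varepsilon(\mu)\|u\|_{\widehat{\mathbf H}_\mu}.$$
By (12), Lemma 1 applies with $W=\mathcal H$ and $h=f_*$. It yields
$$\|\widehat f^\mu-f_*\|^2_{\widehat{\mathbf H}_\mu}\le8\varepsilon(\mu)^2,\qquad\|\widehat f^\mu-f_*\|_\infty\le1.\tag{13}$$
Taking $\mu=\lambda_0$ and using (8), we see that the operator $A$ in (2) satisfies
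$$\frac1{2e}\mathbf H_{\lambda_0}\preccurlyeq\frac1e\widehat{\mathbf H}_{\lambda_0}\preccurlyeq A\preccurlyeq e\,\widehat{\mathbf H}_{\lambda_0}\preccurlyeq e\,\widehat{\mathbf H}_\lambda.$$
Since $\widehat f^\lambda\in V$, the error $u=\widehat f-f_*$ obeys
$$\|u\|^2_{\mathbf H_{\lambda_0}}\le2e\|u\|_A^2\le2e\|\widehat f^\lambda-f_*\|_A^2\le2e^2\|\widehat f^\lambda-f_*\|^2_{\widehat{\mathbf H}_\lambda}\le16e^2\varepsilon(\lambda)^2.$$
Now (10) and (12) give $\|u\|_\infty\le e$. By (9), $\mathcal E(\widehat f)\le16e^{2+e}\varepsilon(\lambda)^2\le1800\,\varepsilon(\lambda)^2$. ∎

*Proof of Theorem 1.* Let $\lambda$ be the largest grid point not exceeding $\lambda^*$. Then $\lambda\ge\lambda_1$ and $\lambda\ge\lambda^*/\xi$. By the definition of $\lambda^*$, we have $L\mu^{1/2+r}\le36S/\sqrt{n\mu^{1/\alpha}}$ for $\mu\le\lambda^*$, with equality at $\lambda^*$. Therefore
$$\varepsilon(\mu)\le\frac{(36+2\sqrt\tau)S}{\sqrt{n\mu^{1/\alpha}}}\qquad(\mu\le\lambda^*).$$
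Since $\tau\ge3$, we have $36+2\sqrt\tau\le18\tau$, so (4) implies (12). The same bound gives
$$\varepsilon(\lambda)^2\le(1+\sqrt\tau/18)^2\,\xi^{1/\alpha}L^2(\lambda^*)^{1+2r}.$$
Apply Theorem 2 and insert $(\lambda^*)^{1+2r}=(1296S^2/L^2)^\theta n^{-\theta}$. ∎

## B Necessity of the Two Corrections

Use KuLSIF on $\mathcal X=\{1,\dots,d\}$ with $k(x,x')=\mathbf 1_{x=x'}$ and $K=2$. Let $p=q$ have distinct positive masses. Then $f_*=\beta=1$ and $\mathcal E(f)=\frac12\mathbb E_q(f-1)^2$. The Hessian $\mathbf H(f)=\operatorname{diag}(q(x)/2)$ is constant and invertible. All six assumptions of Gruber et al. (2026) hold, with $r=\frac12$ and $\alpha=1$.

Let $a_x$ and $b_x$ be the empirical frequencies of $(x,1)$ and $(x,-1)$. Both tend to $q(x)/2$ almost surely, and
$$\widehat f^\lambda(x)=\frac{a_x}{b_x+\lambda}.$$
The vectors $\widehat f^{\lambda_1}$ and $\widehat f^{\lambda_2}$ are linearly independent whenever $a_1a_2>0$ and $b_1\ne b_2$, because their ratio is then not constant. Almost surely, this holds for all large $n$.

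**Label-based weights** Take $d=2$, so that eventually $V=\mathcal H$. Step 2 of their Algorithm 1 solves the normal equations for
$$\min_{f\in V}\frac1n\sum_i\ell_{y_i}''\big(\widehat f^{\lambda_1}(x_i)\big)\big(f(x_i)-y_i\big)^2=\min_{f\in V}\sum_xb_x\big(f(x)+1\big)^2,$$
where we used $\ell_1''=0$ and $\ell_{-1}''=1$. Its output is eventually $f=-1$, with error $\mathcal E(f)=2$. This holds however the grid depends on $n$.

**A fixed grid** Take $d=3$ and fix any $0<\lambda_1<\lambda_2$. The two models converge to the linearly independent vectors $\big(s_x/(s_x+\lambda_k)\big)_x$, where $s_x=q(x)/2$. If their span contained $f_*$, the equation
$$c_1s(s+\lambda_2)+c_2s(s+\lambda_1)=(s+\lambda_1)(s+\lambda_2)$$
would hold at three distinct values of $s$. Both sides have degree at most two, so it would hold identically, which fails at $s=0$. Hence $\inf_{f\in V}\mathcal E(f)$ has a positive limit almost surely.

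## C Proof of Proposition 1

We first bound the gradient variance by the curvature. Since $\ell_y''(s)\le e^{|s-t|}\ell_y''(t)$, each $\ell_y''$ is either identically zero or everywhere positive. If both vanish, $\mathcal R$ is affine and has a minimum, so $\mathcal E=0$ and there is nothing to prove.

Otherwise, choose a label $y_0$ and constants $b,c>0$ with $\ell_{y_0}''\ge c$ and $|\ell_{\pm1}'|\le b$ on the bounded range of $f_*$. Evaluate all derivatives at $f_*(x)$. Well-specification gives $\mathbb E[\ell_y'\mid x]=0$, so the two labels contribute equally to $\mathbb E[|\ell_y'|\mid x]$. Thus
$$\mathbb E[(\ell_y')^2\mid x]\le2b^2\rho(y_0\mid x)\le\kappa\,\mathbb E[\ell_y''\mid x],\qquad\kappa=2b^2/c.\tag{14}$$

Put $T=\mathbf H_{\lambda_0}$ and $\eta=n^{-\theta/2}$. Since $\alpha/(\alpha+1)<\theta<1$, the grid (5) satisfies $\eta=o(\sqrt{\lambda_0})$ and $\sqrt{K/n}=o(\eta)$. All implied constants below are deterministic and independent of $n$.

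Take $n$ large, let $\lambda$ be as in the proof of Theorem 1, and put $h=\widehat f^\lambda\in V$. By (13) and Lemma 2(a), with probability at least $1-3\delta$,
$$\|h-f_*\|_T=O(\eta),\qquad\|h-f_*\|_\infty\le1.$$
Condition on a first sample with these properties, which fixes $V$ and $h$. We use two events for the second sample $(\widetilde z_i)$, each of probability at least $1-\delta$.

First, Lemma 2(a) and (8) give
$$\frac1{2e}T\preccurlyeq\nabla^2\widetilde J_{\lambda_0}(f)\preccurlyeq\frac{3e}2T\qquad\text{whenever }\|f-f_*\|_\infty\le1.\tag{15}$$

Second, let $\Pi$ be the orthogonal projection onto $T^{1/2}V$. The vectors $\zeta_i=\Pi T^{-1/2}\nabla\ell_{\widetilde z_i}(f_*)$ are centered and bounded by $B_1/\sqrt{\lambda_0}$. By (14),
$$\mathbb E\|\zeta_i\|^2\le\kappa\operatorname{Tr}(\Pi T^{-1/2}\mathbf HT^{-1/2})\le\kappa K.$$
So (6) bounds the norm of their mean by $O(\sqrt{K/n})=O(\eta)$.

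Now expand
$$\nabla\widetilde J_{\lambda_0}(h)=\frac1n\sum_i\nabla\ell_{\widetilde z_i}(f_*)+\lambda_0f_*+\int_0^1\nabla^2\widetilde J_{\lambda_0}\big(f_*+s(h-f_*)\big)(h-f_*)\,ds.$$
The inner product of each term with any $u\in V$ is $O(\eta)\|u\|_T$. For the first term this is the bound just proved. For the second it follows from (11) and $\lambda_0\le\lambda^*$, and for the third from (15).

By (15) and $\eta=o(\sqrt{\lambda_0})$, Lemma 1 applies to $\widetilde J_{\lambda_0}$ for large $n$, with $W=V$ and $\gamma=O(\eta)$. It gives $\|\widetilde f-h\|_T=O(\eta)$ and $\|\widetilde f-h\|_\infty\le1$. The triangle inequality and (9) then yield
$$\mathcal E(\widetilde f)\le e^2\|\widetilde f-f_*\|_T^2=O(n^{-\theta}).\qquad∎$$
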